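# VC Classes without Non-Clashing Compression Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compression scheme of Kuzmin and Warmuth for maximum classes rests on the no-clashing condition, which makes every sample contain a representative of exactly one consistent hypothesis. They proposed carrying this condition over to arbitrary classes. We show that this is impossible, whatever function of the VC dimension is allowed as the size of the scheme. For every $k$ we construct a finite class of VC dimension at most 37 such that, in any compression scheme of size $k$, some sample contains representatives of more than $k$ consistent hypotheses. Labels, side information, multiple representatives and hypotheses outside of the class are all permitted. The best previous lower bound for non-clashing schemes was quadratic in the VC dimension. As a consequence, there is a class of finite VC dimension on which every deterministic consistent learner that ignores the order of its examples and updates only after mistakes needs $\Omega(\frac1\epsilon\log\frac1\epsilon)$ examples, even if it is improper.

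**Keywords:** compression schemes, VC dimension, no-clashing condition, maximum classes, conservative learners

## 1. Introduction

Suppose that a learner must recover the labels of a large sample after discarding all but a few of the examples. For instance, let the concepts be the rays $[x,\infty)$ on the real line. The learner can let the point $x$ represent the ray starting at $x$, and let the empty set represent the empty hypothesis. A sample contains many representatives, but only one of the represented hypotheses is consistent with it: the ray starting at the leftmost positive point, or the empty hypothesis if there is no such point. Axis-parallel rectangles behave in the same way. Let any set of up to four positive points represent its bounding box. Several subsets of a sample may represent a consistent box, but they all represent the same one.

These are examples of *compression schemes* (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). In general a scheme only has to provide at least one consistent hypothesis with a representative inside the sample. We call such hypotheses the *solutions* of the sample, and we call the largest number of solutions of any sample the *ambiguity* of the scheme. Both schemes above have ambiguity one.

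Kuzmin and Warmuth (2007) made this property into a design principle. Two hypotheses *clash* if they agree on the union of their representatives, and a scheme without clashes has ambiguity one. Every finite maximum class of VC dimension $d$ has a non-clashing unlabeled scheme of size $d$. (Chalopin et al. (2022) found a gap in the original proof and gave a new one.) Section 8 of (Kuzmin and Warmuth, 2007) sets out a program for reaching all classes by this method. The relaxations proposed there include giving a concept several representatives, admitting hypotheses from outside of the class, peeling a one-inclusion graph with added edges, and embedding the class into a maximum class of larger dimension.

Much is now known about the two ingredients separately. Every class of VC dimension $d$ has a compression scheme of size $2^{O(d)}$ (Moran and Yehudayoff, 2016), and even one of size $O(d^2\log^2 d)$ (Cai et al., 2026). Size $2^{O(d)}$ still suffices when the hypotheses must lie in the class (Chernikov, 2026). If we only need to represent the concepts of a finite class, and not to compress their samples, then clashes can be avoided with representatives of size $O(d^2)$ (Hu et al., 2017; Kirkpatrick et al., 2019).

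The known obstacles to the program are all quantitative. Unlabeled schemes may need more than $d$ points (Pálvölgyi and Tardos, 2020). An embedding into a maximum class may have to increase the dimension exponentially (Chase et al., 2024). Avoiding clashes may require $\Omega(d^2)$ points (Hanneke and Shaeiri, 2026; Benevides et al., 2026). None of this excludes non-clashing schemes whose size is some function of $d$. Our main result does (Theorem 7.3):

*For every $k$ there is a finite class of VC dimension at most 37 that has no compression scheme of size at most $k$ and ambiguity at most $k$.*

So the program fails with all of its relaxations combined, and it still fails when "exactly one solution" is weakened to "boundedly many solutions". The conjecture that unrestricted schemes of size $O(d)$ exist is not affected.

| Classes | Requirement | Worst-case size |
|---|---|---|
| all | compress every sample | $O(d^2\log^2 d)$ |
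| all | represent the concepts without clashes | $\Theta(d^2)$ |
| maximum | compress every sample without clashes | $d$ |
| all | compress every sample without clashes | unbounded for $d=37$ (this paper) |

*Figure 1.1: The size of the representatives for finite classes of VC dimension at most $d$.*

The result also has a statistical meaning. A learner is *conservative* if its hypothesis depends only on the set of examples seen, is consistent with them, and stays the same when correctly predicted examples are added. Examples are the closure algorithm, the maximum margin classifier, and any rule that picks the first consistent member of a fixed list of hypotheses. A scheme of bounded size and ambiguity one gives a conservative learner with the optimal PAC sample size $O(1/\epsilon)$. We prove a converse: if a class has no such scheme, then all of its conservative learners need $\Omega(\frac1\epsilon\log\frac1\epsilon)$ examples. Thus for some VC classes no choice of hypothesis space and fixed preference order removes the logarithm from the bound of Blumer et al. (1989), although other learners do remove it (Hanneke, 2016).

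### Outline of the paper

Section 2 fixes the notation. In Section 3 we define ambiguity, relate it to the no-clashing condition and describe the plan of the construction. Section 4 analyzes a simple Stack Algorithm, which we use in Section 5 to build a base class of bounded VC dimension. Section 6 lifts this class to the final one. The main theorem is proved in Section 7 and applied to conservative learners in Section 8. Section 9 lists open problems.

## 2. Definitions

We write $[n]=\{1,\ldots,n\}$. A *concept class* $C$ is a set of functions from a domain $\mathrm{dom}(C)$ to $\{0,1\}$, and a *hypothesis* is any function from $\mathrm{dom}(C)$ to $\{0,1\}$. An *example* is a pair $(x,b)$ of a point and a bit. It is *positive* if $b=1$ and *negative* otherwise. A hypothesis $h$ is *consistent* with a set of examples if $h(x)=b$ for all of them. A *sample* of $C$ is a finite, possibly empty, set of examples with which some concept of $C$ is consistent.

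The restriction of $C$ to $Y\subseteq\mathrm{dom}(C)$ is denoted by $C|Y$. The set $Y$ is *shattered* if $C|Y=\{0,1\}^Y$, and $\mathrm{VCdim}(C)$ is the largest size of a shattered set. A class of VC dimension $d$ is *maximum* if $C|Y$ has $\sum_{i\le d}\binom{|Y|}{i}$ concepts for every finite $Y$.

A *string* is a finite sequence of positive integers, and $|z|$ is the length of $z$. Strings of equal length are ordered lexicographically. We say that $z$ *covers* $y$ if $z$ is a prefix of $y$, where equality is allowed. A list of strings covers $y$ if one of its entries does.

## 3. The Ambiguity of a Compression Scheme

Since we prove a lower bound, we use a very permissive notion of a scheme.

**Main definition:** A *compression scheme of size $k$* for $C$ is a set of pairs $(u,h)$ with the following two properties:

1. $h$ is a hypothesis and $u$ is a set of at most $k$ examples with which $h$ is consistent. We call $u$ a *representative* of $h$.
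2. Every sample $s$ of $C$ has a *solution*, i.e. a hypothesis that is consistent with $s$ and has a representative contained in $s$.

The set of solutions of $s$ is denoted by $\mathrm{Sol}(s)$. The *ambiguity* of the scheme is the supremum of $|\mathrm{Sol}(s)|$ over all samples $s$ of $C$.

An unlabeled representative fits this definition once we label it by its hypothesis. A scheme with side information fits as well: take all pairs of a retained subsample and the hypothesis reconstructed from it. Note that ambiguity counts hypotheses, so additional representatives of the same solution cost nothing.

Two pairs $(u,h)$ and $(u',h')$ with $h\ne h'$ *clash* if $h$ and $h'$ agree on all points that occur in $u\cup u'$. The first part of the next lemma is the argument of Lemma 8.1 in (Kuzmin and Warmuth, 2007).

**Lemma 3.1** *A scheme without clashes has ambiguity one. Also, if $C'\subseteq C|Y$, then any scheme for $C$ gives a scheme for $C'$ of no larger size and ambiguity.*

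**Proof** Two different solutions of $s$ agree on all points of $s$, so their representatives inside $s$ produce a clash. For the second part, keep the pairs whose representative lies on $Y$ and restrict their hypotheses to $Y$. The new solutions of a sample of $C'$ are the restrictions of its old solutions. ■

### 3.1 Plan of the Construction

We will force any scheme of size and ambiguity at most $k$ to have a hypothesis that accepts both labels of one point. Informally, call a set of examples *absorbed* if it is accepted by a hypothesis that was already a solution before these examples arrived. There are two ways to get new absorbed sets from old ones.

- If all small subsets of a set are absorbed, then so is the whole set. Otherwise we could collect $k+1$ different solutions of one sample.
- Take many copies of a small set $v$, and call a choice of at most one example from each copy a *selection*. If all selections are absorbed, then most copies of $v$ are absorbed entirely. The reason is that exponentially many selections must share polynomially many hypotheses.

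Together these steps reduce the task of absorbing $v$ to that of absorbing the small subsets of its selections. We start with the two labels of a single point and repeat the reduction until we arrive at samples of the class. The difficulty is to arrive there while keeping the VC dimension independent of $k$, and this is the purpose of Sections 4 and 5. The lifting of Section 6 then supplies the notion of time that the word "before" refers to.

## 4. The Stack Algorithm

A *history of width $K$* is a sequence $V_0,V_1,\ldots$ in which $V_0$ consists of the empty string, and $V_j$ is a set of at most $K$ strings of length $j$, each extending a string of $V_{j-1}$. The algorithm of Figure 4.1 reads a history and tries to cover the current set by a stack of strings of different lengths. It is a small priority argument of the finite injury type: when an entry becomes useless it is replaced, and all later entries are dropped.

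> **Stack Algorithm**
> Input: a history $V_0,V_1,\ldots$
> Output: stacks $\Sigma_0,\Sigma_1,\ldots$, where $\Sigma_0$ is empty
>
> Step $j\ge1$, with $\Sigma_{j-1}=(z_1,\ldots,z_r)$:
> 1. If some entry covers no string of $V_j$, let $z_a$ be the first such entry and put $l:=|z_a|$. Otherwise put $a:=r+1$ and $l:=j$.
> 2. If $(z_1,\ldots,z_{a-1})$ covers all of $V_j$, put $\Sigma_j:=(z_1,\ldots,z_{a-1})$ and halt.
> 3. Otherwise take the smallest string of $V_j$ not covered by $(z_1,\ldots,z_{a-1})$, let $z$ be its prefix of length $l$, and put $\Sigma_j:=(z_1,\ldots,z_{a-1},z)$.

*Figure 4.1: The Stack Algorithm. On the history $V_1=\{1,2\}$, $V_2=\{11,22\}$, $V_3=\{221,222\}$ it produces the stacks $(1)$, $(1,22)$ and $(2)$. It then halts in step 4, whatever $V_4$ is.*

The lengths of the entries of $\Sigma_j$ are strictly increasing and lie in $[j]$. An entry of length $l$ belongs to $V_l$. Every initial part of a stack is itself one of the stacks produced so far: the empty part is $\Sigma_0$, and any other part was the whole stack when its last entry was added.

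**Lemma 4.1** *On any history of width $K$ the following statements hold.*

1. *If the algorithm has not halted by the end of step $j$, then the strings of $V_j$ covered by $\Sigma_j$ are smaller than the uncovered ones.*
2. *The algorithm halts within $(K+1)^K$ steps.*
3. *For $i<j$, the stack $\Sigma_j$ consists of an initial part of $\Sigma_i$, then at most one arbitrary entry, and then entries of length at least $i+2$.*

**Proof** When $z_a$ is added, every string of the current set that is not covered by $(z_1,\ldots,z_{a-1})$ has a prefix of length $|z_a|$ that is at least $z_a$. The same holds for all later sets, because an uncovered string can only extend an uncovered string. Hence a string of $V_j$ that is not covered by $\Sigma_j$ has a prefix larger than $z_a$ for each entry $z_a$ of $\Sigma_j$. This proves the first statement. It also shows that an entry can only be replaced by a larger string of the same length.

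After a step that does not halt, every entry covers a string of the current set, and no entry is a prefix of another. So there are at most $K$ entries. Record for each entry $z$ its rank in $V_{|z|}$, which lies in $[K]$, and pad this sequence with zeros to length $K$. Every step that does not halt increases the sequence lexicographically. The second statement follows.

The third statement is clear for $j=i+1$. Assume it for $\Sigma_{j-1}$, where $j\ge i+2$, with an initial part of $e$ entries. If $a\le e+1$ in step $j$, then $\Sigma_j$ is an initial part of $\Sigma_i$ followed by at most one entry. If $a\ge e+2$, then the new entry, if there is one, has length $j$ or the length of $z_a$. Both are at least $i+2$. ■

The stacks may have up to $K$ entries. Nevertheless, the number of patterns produced by the stacks of a single run has a bound that does not depend on $K$.

**Lemma 4.2** *Suppose that the algorithm does not halt on $V_0,\ldots,V_J$. Let $Y$ be a list of $m\ge1$ strings of a common length at least $J$. Then single strings cover at most $2m$ different subsets of $Y$, and the stacks $\Sigma_0,\ldots,\Sigma_J$ cover at most $2m(m+1)^3$ different subsets of $Y$.*

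**Proof** The subsets covered by two single strings are nested or disjoint. Such a family has at most $2m-1$ nonempty members, which gives the first bound.

Let the *lifetime* of $y\in Y$ be the largest $l\le J$ for which $y$ has a prefix in $V_l$. Consider a stack $\Sigma_j$, and let $Y_j$ consist of the strings of lifetime less than $j$. The sets $Y_j$ are nested, so there are at most $m+1$ of them. It suffices to show that for a given $Y_j$, there are at most $2m(m+1)^2$ possibilities for the subset covered by $\Sigma_j$.

The strings outside of $Y_j$ have a prefix in $V_j$. By Lemma 4.1(1), the covered ones among them precede the uncovered ones. This leaves at most $m+1$ possibilities.

If $Y_j$ is nonempty, let $i<j$ be the largest lifetime in $Y_j$. An entry of length $l>i$ belongs to $V_l$ and therefore covers nothing in $Y_j$. By Lemma 4.1(3), the covered part of $Y_j$ is thus the part covered by an initial part of $\Sigma_i$ and one more string. The initial parts of $\Sigma_i$ cover nested sets, so this leaves at most $(m+1)\cdot 2m$ possibilities. ■

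## 5. The Base Class

Fix $k\ge2$ and put
$$K=k^2,\qquad R=k(K+2)+1,\qquad \Delta=(K+1)^K .$$
Also fix a positive integer $M$ such that
$$k\,(KM+1)^k\,(1-1/K)^M<1. \tag{1}$$

We build a rooted tree in depth-first order. Each inner node $\nu$ also serves as a *coordinate* with a finite range $[T_\nu]$. For a set $F$ of coordinates, an *$F$-point* assigns a value to every coordinate in $F$, and an *$F$-example* is an $F$-point together with a label. Restricting or extending an example never changes its label.

Every node $\nu$ carries three items:

- a set $F_\nu$ of coordinates created before $\nu$, which includes all proper ancestors of $\nu$;
- a set $v_\nu$ of at most $K$ many $F_\nu$-examples;
- a number $\eta_\nu>0$.

At the root, $F_\nu=\emptyset$, the set $v_\nu$ consists of the empty point with both labels, and $\eta_\nu=1/2$.

Let $\nu_1,\ldots,\nu_j$ be the proper ancestors of $\nu$, starting at the root. The *$\nu$-address* of a point $x$ is the string $(x_{\nu_1},\ldots,x_{\nu_j})$. Let $V(\nu)$ be the set of $\nu$-addresses of the positive examples in $v_\nu$. The examples of a child will extend examples of its parent, so the sets $V(\cdot)$ along any branch form a history of width $K$. We run the Stack Algorithm along the branch and denote the stack at $\nu$ by $\Sigma(\nu)$. The node $\nu$ is a leaf if the algorithm halts there. Otherwise it is expanded as in Figure 5.1. In particular the root is expanded.

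> **Expansion of a node $\nu$**
> 1. Make $\nu$ a coordinate with $T_\nu:=\lceil 2M/\eta_\nu\rceil$, and put $F^0:=F_\nu\cup\{\nu\}$. A *selection* at $\nu$ is a set of $F^0$-examples that extend examples of $v_\nu$ and have pairwise different values in the coordinate $\nu$. Let $\gamma$ be the number of selections.
> 2. For the rounds $i=1,\ldots,R$:
>    - List all sets $w$ of at most $K$ many $F^{i-1}$-examples for which the set of restrictions to $F^0$ is a selection. Let $\gamma_i$ be their number.
>    - For each such $w$ in turn, create a child $\mu$ with $F_\mu:=F^{i-1}$, $v_\mu:=w$ and $\eta_\mu:=\eta_\nu/(2R\gamma\gamma_i)$, and build its entire subtree.
>    - Let $G^i$ be the set of coordinates created in this round, and put $F^i:=F^{i-1}\cup G^i$.

*Figure 5.1: The recursive construction of the tree. Several examples of $w$ may have the same restriction to $F^0$.*

By Lemma 4.1(2) the tree has depth at most $\Delta$, and so it is finite. The definition of a selection has two consequences for every node $\nu$ other than the root.

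(T1) Different strings of $V(\nu)$ end in different values.

(T2) A positive and a negative example of $v_\nu$ differ in the coordinate of the root.

Indeed, two examples of $v_\nu$ that agree in the coordinate of the parent restrict to the same member of a selection, and so they have the same address. A positive and a negative example of $v_\nu$ extend two different members of one selection at the root.

Let $D$ be the set of points that assign values to all coordinates of the tree. For a leaf $\lambda$ and a point $y\in D$, define a concept on $D$ by
$$c_{\lambda,y}(x)=1\iff \begin{cases}x \text{ agrees with } y \text{ on all coordinates created after }\lambda,\text{ and}\\ \Sigma(\lambda)\text{ covers the $\lambda$-address of }x.\end{cases}$$
The *base class* $A$ consists of all these concepts and the two constant concepts.

We need one more piece of notation. Let $v$ be a set of $F$-examples, and let $\alpha$ assign values to some coordinates outside of $F$. Then $v[\alpha]$ denotes the set of all examples on $D$ that extend a member of $v$ and agree with $\alpha$. We write $v[\alpha,t]$ when two such assignments are imposed, and so on. If all coordinates outside of $F$ are assigned, then we get a single copy of $v$. Otherwise we get a union of copies.

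**Lemma 5.1** *If $\lambda$ is a leaf and $\alpha$ assigns all coordinates outside of $F_\lambda$, then $v_\lambda[\alpha]$ is a sample of $A$.*

**Proof** Take $y\in D$ that agrees with $\alpha$. All points of $v_\lambda[\alpha]$ agree with $y$ on the coordinates created after $\lambda$. Since the algorithm halts at $\lambda$, the stack $\Sigma(\lambda)$ covers the addresses of all positive examples. Moreover, each of its entries is a nonempty prefix of one of these addresses. By (T2) it covers no address of a negative example. So $c_{\lambda,y}$ is consistent with $v_\lambda[\alpha]$. ■

**Lemma 5.2** $\mathrm{VCdim}(A)\le35$.

**Proof** Assume that a set $Y$ of 36 points is shattered. Among the coordinates on which $Y$ is not constant, let $\mu$ be the one created last. Pick two points of $Y$ that differ in $\mu$. The concepts that label both of them 1 must shatter the other $m=34$ points.

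Let $\mu_1,\ldots,\mu_J=\mu$ be the branch from the root to $\mu$, and associate with each $x\in Y$ the string $(x_{\mu_1},\ldots,x_{\mu_J})$. We claim that if $c_{\lambda,y}$ labels both chosen points 1, then the part of $Y$ that it labels 1 is the part covered by one of the stacks $\Sigma(\mu_1),\ldots,\Sigma(\mu_J)$ together with at most two more strings.

The leaf $\lambda$ was created after $\mu$, since otherwise both chosen points would agree with $y$ in the coordinate $\mu$. Hence $Y$ is constant on the coordinates created after $\lambda$, and all of $Y$ satisfies the first condition in the definition of $c_{\lambda,y}$.

The tree was built in depth-first order. So the proper ancestors of $\lambda$ are $\mu_1,\ldots,\mu_j$ for some $j\ge1$, possibly followed by nodes created after $\mu$. The $\lambda$-address of $x\in Y$ is therefore $(x_{\mu_1},\ldots,x_{\mu_j})$, followed by a tail that is the same for all of $Y$. Thus on $Y$, an entry of $\Sigma(\lambda)$ of length more than $j$ either covers nothing or acts like its prefix of length $j$.

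The node $\mu_j$ has depth $j-1$. By Lemma 4.1(3), the stack $\Sigma(\lambda)$ consists of an initial part of $\Sigma(\mu_j)$, at most one arbitrary entry, and entries of length at least $j+1$. The initial part is one of the stacks $\Sigma(\mu_1),\ldots,\Sigma(\mu_j)$. Now consider the entries of length at least $j+1$ that cover some point of $Y$. Their prefixes of length $j+1$ belong to $V(\nu)$, where $\nu$ is the node of depth $j+1$ on the branch of $\lambda$. These prefixes all end in the first value of the tail, so by (T1) they are equal. Hence all these entries together act like a single string. This proves the claim.

By Lemma 4.2, and counting the constant concept, the number of patterns on the remaining $m=34$ points is at most
$$2m(m+1)^3\,(2m)^2+1=8\cdot1190^3+1<2^{34}.$$
This is a contradiction. ■

## 6. Lifting the Base Class

Let $L=D\times\{0,1\}$ be the set of all examples on the domain of the base class. From now on we call them *letters*. A *word* is any set of pairs $(\ell,p)$, where $\ell$ is a letter and $p$ is a positive integer, called the *position*. So a word may hold many letters at one position, and they may contradict each other. A word *ends before* $p$ if all of its positions are less than $p$.

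We now construct a class $C$ in which words are samples. Each pair $(\ell,p)$ will be encoded by a set $s(\ell,p)$ of examples, and a word $W$ by the union $s(W)$ of the sets of its pairs. We write $\mathrm{Sol}(W)$ for $\mathrm{Sol}(s(W))$, and we say that $h$ *accepts* $W$ if $h$ is consistent with $s(W)$. A hypothesis accepts a word iff it accepts each of its pairs.

**Lemma 6.1** *For every $N$ there is a finite class $C$ that contains the constant concept 0, has $\mathrm{VCdim}(C)\le\mathrm{VCdim}(A)+2$, and has the following property. For any scheme for $C$ of size and ambiguity at most $k$, there are sets $s(\ell,p)$, for $\ell\in L$ and $p\in[N]$, whose union is a sample of $C$, and such that the following statements hold for all $p\in[N]$ and all words $\tau$ that end before $p$.*

(L1) *If $v$ is a sample of $A$, then some $h\in\mathrm{Sol}(\tau\cup(v\times\{p\}))$ accepts $v\times\{p,\ldots,N\}$.*

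(L2) *No $h\in\mathrm{Sol}(\tau)$ accepts two opposite letters $(x,0)$ and $(x,1)$ at position $p$.*

(L3) *If $h\in\mathrm{Sol}(\tau)$ accepts a letter at position $p$, then it accepts this letter at all positions $p,\ldots,N$.*

**Proof** *The class.* Put
$$\Gamma=2^{\,|L|\,k\,2^{|L|N}},\qquad n=(2\Gamma)^N,\qquad \beta=2k\,2^{|L|(n+1)}+1 .$$
List the concepts of $A$ as $c_1,\ldots,c_g$, where $c_1$ is the constant 0, and continue the list periodically by $c_{i+g}=c_i$. We call $1,\ldots,ng$ the *levels* and cut them into $n$ consecutive *blocks* of $g$ levels. The domain of $C$ is $D\times[\beta]^{ng}$. For every string $\theta$ over $[\beta]$ of length at most $ng$, the class $C$ has the concept
$$f_\theta(x,\sigma)=c_{e+1}(x),\quad\text{where $e$ is the length of the longest common prefix of $\theta$ and $\sigma$.}$$
The empty string gives the constant 0.

*The VC dimension.* Let $Y$ be shattered by $C$. If all points of $Y$ have the same $\sigma$, then every $f_\theta$ acts on $Y$ like a concept of $A$, and $|Y|\le\mathrm{VCdim}(A)$. Otherwise let $i$ be the first level at which their strings $\sigma$ are not all equal, and pick two points that differ at this level. If $\theta$ begins with the common prefix of length $i-1$, then $f_\theta$ labels at least one of the two points according to $c_i$. So whenever $f_\theta$ disagrees with $c_i$ on both points, $\theta$ does not begin with this prefix. Then $e$ is the same throughout $Y$, and $f_\theta$ acts on $Y$ like a concept of $A$. These concepts shatter the remaining points, and thus $|Y|-2\le\mathrm{VCdim}(A)$.

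*The encoding.* Now let a scheme be given. We first use all $n$ blocks as positions and establish (L1) and (L2). We will choose a string $\theta$ of length $ng$. Write $\theta_{<i}$ for its prefix of length $i-1$, and for $v\subseteq L$ put
$$s_i(v)=\{((x,\sigma),b):\ (x,b)\in v,\ \ c_i(x)=b,\ \ \sigma\text{ begins with }\theta_{<i},\ \ \sigma_i\ne\theta_i\}.$$
Let $s(\ell,p)$ be the union of the sets $s_i(\{\ell\})$ over the levels $i$ of block $p$. The concept $f_\theta$ is consistent with all of these sets. Since $s_i$ depends only on $\theta_1,\ldots,\theta_i$, we can choose the values $\theta_i$ one after the other. At a level $i$ in block $p$, the following two rules forbid some values.

1. For each word $\tau$ that ends before $p$ and each $v\subseteq L$ with which $c_i$ is consistent, form the set
$$s^*=s(\tau)\ \cup \bigcup_{i'<i\text{ in block }p}s_{i'}(v)\ \cup\ \{((x,\sigma),b):(x,b)\in v,\ \sigma\text{ begins with }\theta_{<i}\}.$$
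This is a sample, since $f_{\theta_{<i}}$ is consistent with it. Fix a solution $h^*$ of $s^*$ and a representative $u^*\subseteq s^*$ of $h^*$. Forbid the value $\sigma_i$ for every point $(x,\sigma)$ of $u^*$.
2. Suppose that $i$ is the first level of the block. Take any word $\tau$ that ends before $p$, any $h\in\mathrm{Sol}(\tau)$ and any $x\in D$. If $h(x,\sigma)=1$ for some $\sigma$ that begins with $\theta_{<i}$, then fix one such $\sigma$ and forbid $\sigma_i$.

Each rule forbids at most $k\,2^{|L|(n+1)}$ values, so a value for $\theta_i$ remains.

For (L1), take a level $i$ of block $p$ such that $c_i$ is consistent with $v$. The first rule ensures that
$$u^*\subseteq s(\tau\cup(v\times\{p\}))\subseteq s^*.$$
Also $s(v\times\{q\})\subseteq s^*$ for all $q>p$. So $h^*$ is as required.

For (L2), let $i$ be the first level of block $p$, so that $c_i$ is the constant 0. If the second rule fixed a string $\sigma$ for $h$ and $x$, then $h$ errs on the example $((x,\sigma),0)$, which lies in $s((x,0),p)$. If it did not, then $h$ errs on every example of $s((x,1),p)$. This set is nonempty because $A$ contains the constant 1.

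*Thinning out the positions.* For (L3) we use the pigeonhole step from the usual proof of Ramsey's theorem. Start with the set $[n]$ of available positions, and suppose that $p_1<\cdots<p_{a-1}$ have been chosen, where $a\le N$. The words on these positions have at most $k\,2^{|L|N}$ solutions altogether. Color each available position $q$ by the set of pairs $(h,\ell)$ such that $h$ is one of these solutions and accepts $(\ell,q)$. There are at most $\Gamma$ colors. Let $p_a$ be the smallest member of a largest color class, and keep only the other members of this class available.

By induction at least $(2\Gamma)^{N-a}$ positions are available after $p_a$ has been chosen, so we obtain $p_1,\ldots,p_N$. Discard all other positions and rename $p_a$ as $a$. Then (L3) holds, and (L1) and (L2) are preserved. ■

## 7. No Scheme Has Both Small Size and Small Ambiguity

Let $C_k$ be the class given by Lemma 6.1 for $N=R^\Delta+1$. Assume, for a contradiction, that $C_k$ has a scheme of size and ambiguity at most $k$, and fix the encoding given by the lemma. All words now have their positions in $[N]$.

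Every word has between one and $k$ solutions. If $h\in\mathrm{Sol}(W)$, then a representative of $h$ is contained in $s(P)$ for some $P\subseteq W$ with $|P|\le k$. We call such a set $P$ a *core* of $h$. We will repeatedly use the following fact: $h$ is a solution of every word that it accepts and that contains a core of $h$.

Let $I\subseteq[N-1]$ be a nonempty interval of positions, let $\tau$ be a word that ends before the first position of $I$, and let $E,E'\subseteq L$. We say that *$E$ absorbs $E'$ in $I$ after $\tau$* if there are a word $W\subseteq E\times I$ and a hypothesis $h\in\mathrm{Sol}(\tau\cup W)$ that accepts all letters of $E'$ at all positions after $I$. This property is preserved when $E$ is enlarged.

The first lemma passes from small subsets to a whole set.

**Lemma 7.1** *Let $I$ and $\tau$ be as above, and cut $I$ into nonempty intervals $I_R,\ldots,I_1$, from left to right. Let $E_R\supseteq\cdots\supseteq E_1\supseteq E_0$ be sets of letters, and define*
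$$\tau_R=\tau,\qquad \tau_{i-1}=\tau_i\cup(E_i\times I_i).$$
*Suppose that for each $i\in[R]$, the set $E_i$ absorbs every set of at most $K$ letters of $E_{i-1}$ in $I_i$ after $\tau_i$. Then some $h\in\mathrm{Sol}(\tau_0)$ accepts $E_0$ at all positions after $I$.*

**Proof** For $a=1,\ldots,k+1$ we choose an index $i_a$ and a hypothesis $h_a$ with a core $P_a\subseteq\tau_0$. Let $Q=P_1\cup\cdots\cup P_{a-1}$, so that $|Q|\le k^2=K$. Put $i_1=1$. For $a>1$, let $i_a$ be the smallest index $i\ge i_{a-1}+2$ such that $Q$ has no position in $I_i$. At most $K$ indices are excluded by $Q$, so $i_a\le1+(a-1)(K+2)\le R$.

The pairs of $Q$ that come before $I_{i_a}$ belong to $\tau_{i_a}$. The other pairs come after $I_{i_a}$, and their letters form a subset of $E_{i_a-1}$ of size at most $K$. This subset is absorbed. Hence there are a word $W\subseteq E_{i_a}\times I_{i_a}$ and a hypothesis $h_a\in\mathrm{Sol}(\tau_{i_a}\cup W)$ that accepts all of $Q$. Let $P_a$ be a core of $h_a$ inside $\tau_{i_a}\cup W\subseteq\tau_{i_a-1}$.

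By construction $h_a$ accepts $P_1,\ldots,P_a$ and $\tau_{i_a}$. For $a'>a$ we have
$$P_{a'}\subseteq\tau_{i_{a'}-1}\subseteq\tau_{i_a+1}\subseteq\tau_{i_a}, \tag{2}$$
so $h_a$ accepts the later cores as well. Therefore $h_1,\ldots,h_{k+1}$ are all solutions of the word $P_1\cup\cdots\cup P_{k+1}$. The ambiguity is at most $k$, so $h_a=h_{a'}$ for some $a<a'$.

Call this hypothesis $h$ and put $i=i_a+1$. It accepts $\tau_{i-1}=\tau_i\cup(E_i\times I_i)$, and by (2) it has a core inside $\tau_i$. Hence $h\in\mathrm{Sol}(\tau_i)$. By (L3), $h$ accepts $E_i$ at every position from the beginning of $I_i$ onward. Since $E_i$ contains $E_{i-1},\ldots,E_0$, it follows that $h$ accepts $\tau_0$, and that it accepts $E_0$ at all positions after $I$. Finally, $\tau_0$ contains a core of $h$, so $h\in\mathrm{Sol}(\tau_0)$. ■

We now go up the tree of Section 5. Let $G_\nu$ denote the set of coordinates in the subtree of $\nu$. This set is empty for a leaf, and for an inner node it is $\{\nu\}\cup G^1\cup\cdots\cup G^R$.

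**Lemma 7.2** *Let $\nu$ be a node of depth $j$, and let $\alpha$ assign all coordinates outside of $F_\nu\cup G_\nu$. Let $I\subseteq[N-1]$ be an interval of length $R^{\Delta-j}$, and let $\tau$ be a word that ends before $I$. Then for a uniformly random $G_\nu$-point $t$, the set $v_\nu[\alpha]$ absorbs $v_\nu[\alpha,t]$ in $I$ after $\tau$ with probability at least $1-\eta_\nu$.*

**Proof** We use induction from the leaves to the root. At a leaf, $v_\nu[\alpha]$ is a sample of $A$ by Lemma 5.1, and we apply (L1) at the first position of $I$.

Let $\nu$ be an inner node. Write $t=(t_0,t_1,\ldots,t_R)$, where $t_0\in[T_\nu]$ and $t_i$ is a $G^i$-point for $i\ge1$. Cut $I$ into $R$ intervals $I_R,\ldots,I_1$ of equal length, from left to right.

*All selections are absorbed.* For a selection $B$ at $\nu$ define
$$E_i=B[\alpha,t_{i+1},\ldots,t_R]\qquad(0\le i\le R),$$
and let the words $\tau_i$ be as in Lemma 7.1. We check the assumption of that lemma.

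A set of at most $K$ letters of $E_{i-1}$ has the form $w[\alpha,t_i,\ldots,t_R]$, where $w$ is a set of at most $K$ many $F^{i-1}$-examples whose restrictions to $F^0$ lie in $B$. So $w=v_\mu$ for a child $\mu$ created in round $i$. Fix $B$, $i$ and such a child $\mu$, and condition on the values of $t$ outside of $G_\mu$. This fixes the word $\tau_i$, which does not depend on $t_i$. It also fixes the assignment $\alpha'$ made up of $\alpha$, of $t_{i+1},\ldots,t_R$, and of the part of $t_i$ outside of $G_\mu$. Note that $\alpha'$ assigns exactly the coordinates outside of $F_\mu\cup G_\mu$, and that $w[\alpha']\subseteq E_i$. By the inductive hypothesis for $\mu$, the set $E_i$ absorbs $w[\alpha,t_i,\ldots,t_R]$ in $I_i$ after $\tau_i$, except with probability at most $\eta_\mu$.

Summed over all $B$, $i$ and $\mu$, these probabilities add up to at most $\eta_\nu/2$. The events do not involve $t_0$. Fix $t_1,\ldots,t_R$ for which no exception occurs, and put
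$$W(B)=\bigcup_{i=1}^R\ B[\alpha,t_{i+1},\ldots,t_R]\times I_i\ \subseteq\ v_\nu[\alpha]\times I .$$
For every selection $B$, Lemma 7.1 gives a hypothesis $h_B\in\mathrm{Sol}(\tau\cup W(B))$ that accepts $B[\alpha,t_1,\ldots,t_R]$ at all positions after $I$.

*Most copies are absorbed.* Call a value $t_0$ *bad* if $v_\nu[\alpha]$ does not absorb $v_\nu[\alpha,t_0,t_1,\ldots,t_R]$ in $I$ after $\tau$. Suppose that there are $M$ different bad values. Let $r=|v_\nu|$. We have $1\le r\le K$, because $\nu$ is not a leaf. Consider the $r^M$ selections that extend one example of $v_\nu$ by each of these $M$ values and contain nothing else.

Let $h$ be the hypothesis $h_B$ of one of these selections. For each bad value $t_0$, there is a letter of $v_\nu[\alpha,t_0,t_1,\ldots,t_R]$ that $h$ fails to accept at some position after $I$. Any selection with the hypothesis $h$ must avoid the corresponding example. So at most $(r-1)^M$ of our selections have the same hypothesis.

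On the other hand, $W(B)$ is the union of the words $W(\{e\})$ for $e\in B$. Hence a core of $h_B$ lies in $\tau\cup W(B_0)$ for some $B_0\subseteq B$ of size at most $k$, and $h_B$ is a solution of this smaller word. There are at most $(KM+1)^k$ possible sets $B_0$, and each of the resulting words has at most $k$ solutions. Therefore
$$r^M\le k\,(KM+1)^k\,(r-1)^M,$$
which contradicts (1).

So $t_0$ is bad with probability less than $M/T_\nu\le\eta_\nu/2$. Together with the exceptions in the first part of the proof, the failure probability is at most $\eta_\nu$. ■

**Theorem 7.3** *For every $k\ge2$, the finite class $C_k$ has VC dimension at most 37, and every compression scheme of size $k$ for $C_k$ has ambiguity greater than $k$. In particular, $C_k$ has no non-clashing scheme of size $k$.*

**Proof** The bound on the dimension follows from Lemmas 5.2 and 6.1. If there were a scheme of size and ambiguity at most $k$, then we could apply Lemma 7.2 to the root, with $I=[N-1]$ and $\tau=\emptyset$. At the root, $t$ is a point of $D$ and $v_\nu[t]=\{(t,0),(t,1)\}$. Since $\eta_\nu=1/2$, this set is absorbed for some $t$. So a solution of a word that ends before $N$ accepts two opposite letters at position $N$. This contradicts (L2). The last statement follows from Lemma 3.1. ■

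Place the classes $C_2,C_3,\ldots$ on disjoint domains, extend every concept by zeros, and let $C_\infty$ be their union.

**Corollary 7.4** *The countable class $C_\infty$ has VC dimension at most 37, and all of its compression schemes of bounded size have infinite ambiguity.*

**Proof** A nonempty shattered set is labeled 1 by some concept, so it lies in the domain of a single $C_k$. The restriction of $C_\infty$ to this domain is $C_k$, because $C_k$ contains the constant 0. Now apply Theorem 7.3 and Lemma 3.1. ■

The theorem applies to every method that produces schemes of ambiguity one. For instance, a finite maximum class of VC dimension $d$ has a non-clashing scheme of size $d$ (Chalopin et al., 2022, Theorem 5.1, together with Kuzmin and Warmuth, 2007, Lemma 3.1). So any maximum class that contains $C_k$ has dimension greater than $k$. Likewise, an order compression scheme (Darnstädt et al., 2016) reconstructs the first hypothesis in a fixed order that is consistent with the representative. A sample can then only have its own first consistent hypothesis as a solution, and so such schemes for $C_k$ need more than $k$ points.

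## 8. Conservative Learners

A *learner* $\varphi$ for $C$ maps every sample to a hypothesis consistent with it. The hypothesis need not lie in $C$. The learner is *conservative* if $\varphi(s')=\varphi(s)$ whenever $s\subseteq s'$ are samples and $\varphi(s)$ is consistent with $s'$. These two conditions correspond to the consistency and locality axioms of violator spaces (Gärtner et al., 2008). We call a sample $u$ *irreducible* if $\varphi(u')\ne\varphi(u)$ for all proper subsets $u'$ of $u$.

**Lemma 8.1** *For any class $C$ the following two statements are equivalent:*

1. *$C$ has a compression scheme of size $k$ and ambiguity one.*
2. *$C$ has a conservative learner whose irreducible samples have size at most $k$.*

**Proof** $1\Rightarrow2$: Let $\varphi(s)$ be the unique solution of $s$. If it is consistent with a sample $s'\supseteq s$, then it is also the solution of $s'$. If $u\subseteq s$ is a representative of $\varphi(s)$, then $\varphi(u)=\varphi(s)$. So no sample of size more than $k$ is irreducible.

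$2\Rightarrow1$: Take the pairs $(u,\varphi(u))$ for all irreducible $u$. A minimal $u\subseteq s$ with $\varphi(u)=\varphi(s)$ is irreducible, so $\varphi(s)$ is a solution of $s$. Since the learner is conservative, there is no other solution. ■

Thus every conservative learner for $C_\infty$ has arbitrarily large irreducible samples. To get a lower bound for all accuracies, we show that their sizes cannot have large gaps.

**Lemma 8.2** *If a conservative learner has an irreducible sample of size at least $n\ge1$, then it has one of size between $n$ and $2n$.*

**Proof** Let $u$ be a smallest irreducible sample of size at least $n$, and assume that $|u|\ge2n+1$. For $e\in u$, the hypothesis $h_e=\varphi(u\setminus\{e\})$ differs from $\varphi(u)$. So it errs on $e$, and it errs on no other example of $u$. In particular the hypotheses $h_e$ are all different. Choose irreducible samples $u_e\subseteq u\setminus\{e\}$ with $\varphi(u_e)=h_e$.

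For $e\ne e'$ we must have $e\in u_{e'}$ or $e'\in u_e$. Otherwise both $h_e$ and $h_{e'}$ would be consistent with $u_e\cup u_{e'}$, and both would equal $\varphi(u_e\cup u_{e'})$. Hence $\sum_e|u_e|\ge\binom{|u|}{2}$, and some $u_e$ has size at least $(|u|-1)/2\ge n$. This contradicts the choice of $u$. ■

The last step is the coupon collector argument, which is familiar from lower bounds for proper learners (e.g. Bousquet et al., 2020).

**Theorem 8.3** *Let $C$ be any class with no scheme of bounded size and ambiguity one, for example $C_\infty$. Let $\varphi$ be a conservative learner for $C$, let $0<\epsilon\le1/6$, and put $n=\lfloor 1/(3\epsilon)\rfloor$. Then there are a target concept in $C$ and a distribution on $\mathrm{dom}(C)$ such that, given*
$$m\le\frac n2\log_2\frac n2$$
*independent examples, $\varphi$ outputs a hypothesis of error greater than $\epsilon$ with probability at least $1/2$.*

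**Proof** By Lemmas 8.1 and 8.2, there is an irreducible sample $u$ of some size $r$ with $2\le n\le r\le2n$. Take a target consistent with $u$ and the uniform distribution on the points of $u$. If the training set misses an example of $u$, then its hypothesis differs from $\varphi(u)$. Since $\varphi$ is conservative, this hypothesis errs somewhere on $u$, and its error is at least $1/r>\epsilon$.

Let $Z$ be the number of missed examples. Then
$$\mathbf E Z=r(1-1/r)^m\ge r\,4^{-m/r}\ge2 .$$
The events that two given examples are missed are negatively correlated, so $\mathrm{Var}\,Z\le\mathbf EZ$. By Chebyshev's inequality, $\Pr(Z=0)\le1/\mathbf EZ\le1/2$. ■

For $C_\infty$ this bound is tight up to a constant factor. Choosing the first consistent concept in an enumeration of the class is conservative, and it needs $O(\frac1\epsilon\log\frac1\epsilon)$ examples at constant confidence (Blumer et al., 1989).

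On the other hand, consider a scheme of size $k$ and ambiguity one, and compress each sample to the first representative of its solution that it contains, in some fixed order. Deleting other examples from the sample does not change this choice. Such schemes are called *stable*, and $O(k/\epsilon)$ examples suffice for them at constant confidence (Bousquet et al., 2020). So on a countable domain, a class has a conservative learner with sample size $O(1/\epsilon)$ if and only if it has a scheme of bounded size and ambiguity one.

## 9. Conclusions and Combinatorial Open Problems

Every finite class can be compressed, and its concepts can be represented without clashes, at a cost that depends only on its VC dimension. We showed that the two cannot always be achieved together. Any general construction of compression schemes must therefore allow samples with unboundedly many solutions. Our argument gives no lower bound for stable schemes in general, since stability does not limit the number of solutions.

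We made no attempt to optimize the constant 37. Finite classes of dimension one lie in maximum classes of dimension one (see Floyd and Warmuth, 1995), so the constant cannot be lowered below two.

**Open Problem 9.1.** *Is there a bound on the size needed for schemes of ambiguity one for finite classes of VC dimension two?*

The domain of $C_k$ grows extremely fast with $k$, and the class is artificial.

**Open Problem 9.2.** *For a fixed VC dimension, how fast can the smallest size of a scheme of ambiguity one grow with the size of the domain? Is this size bounded for intersections of two halfspaces in a fixed dimension?*

Finally, the hard distribution in Theorem 8.3 depends on the learner.

**Open Problem 9.3.** *Does every countable class of finite VC dimension have a randomized learner with sample size $O(1/\epsilon)$ that is conservative for each setting of its random bits?*
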